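\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\seq[1]{\tilde{#1}}
\newcommand\Def{\mathcal{D}}
\newcommand\ch{\mathbf{ch}}
\newcommand\nil{\mathbf{0}}
\newcommand\Skip{(\,)}
\newcommand\PAR{\mathbin{|}}
\newcommand\Out[3]{#1!(#2;#3).}
\newcommand\In[3]{#1?(#2;#3).}
\newcommand\RIn[3]{{*}#1?(#2;#3).}
\newcommand\Let[2]{\mathbf{let}\ #1=\star\ \mathbf{in}\ #2}
\newcommand\If[3]{\mathbf{if}\ #1\ \mathbf{then}\ #2\ \mathbf{else}\ #3}
\newcommand\Assume[1]{\mathbf{Assume}(#1);}
\newcommand\cost{\mathit{cost}}
\newcommand\wt{\mathit{wt}}
\newcommand\dom{\mathit{dom}}
\newcommand\sred{\rightsquigarrow}
\newcommand\ti{\tilde{\imath}}
\newcommand\tj{\tilde{\jmath}}
\newcommand\rn[1]{\textsc{#1}}

\begin{document}
\title{A Short Soundness Proof for the Reduction of $\pi$-Calculus Termination
to Sequential Program Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
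\titlerunning{A Short Soundness Proof for $\pi$-Calculus Termination Analysis}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the soundness theorem of Shoshi et al.: if their
transformation maps a closed, simply typed $\pi$-calculus process with integers
to a terminating sequential program, then the process terminates. The original
proof simulates the process in an auxiliary semantics of the target language and
then applies K\"onig's lemma. We instead give each terminating expression an
ordinal cost, reading non-deterministic choice as the natural sum, and use the
costs of function calls to weigh processes in the style of Deng and Sangiorgi.
Every reduction lowers the weight, and the initial weight is at most the cost of
the translated program. The argument extends to the transformation based on
refinement types without subtyping.
\end{abstract}

\section{Introduction}\label{sec:intro}

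We give a short proof that the termination analysis of Shoshi, Ishikawa,
Kobayashi, Sakayori, Sato and Tsukada~\cite{Shoshi} is sound. Their analysis
translates a closed, simply typed $\pi$-calculus process with integers into a
first-order non-deterministic program, and their main theorem says that the
process terminates whenever the program does. The only earlier proof that we know
is in Appendices A and B of their extended version. It takes nine lemmas and four
auxiliary relations: a structural congruence on expressions, a preorder on
function definitions, and two non-standard reduction relations.

The difficulty can be seen in the following process, which unfolds a binary tree
of arbitrary depth:
\[
(\nu a)\bigl({*}a?(n).\If{n\le 0}{\nil}{(a!(n-1)\PAR a!(n-1))}
\ \PAR\ \Let{m}{a!(m)}\bigr).
\]
Here $\star$ is an arbitrary integer. The transformation turns the replicated
input into a function definition, each output into a call, and parallel
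composition into a choice $\oplus$. Apart from some trivial parts, the result is
\[
f(n)=\If{n\le 0}{\Skip}{(f(n-1)\oplus f(n-1))}
\]
with main expression $\Let{m}{f(m)}$. A run of the program follows one branch of
the tree, whereas the process visits all of it. So a run of the process is not
simulated by a run of the program.

Our idea is to measure the program in a way that pays for both sides of every
choice:
\[
\cost(E_1\oplus E_2)=\cost(E_1)+\cost(E_2).
\]
If the program terminates, this is a legitimate recursive definition, because
$E_1$ and $E_2$ are both reducts of $E_1\oplus E_2$. Costs must be ordinals, since
$\star$ has infinitely many outcomes, and we take $+$ to be their commutative
natural sum. We then let each output carry the cost of the corresponding call.
This amount exceeds the weight of any process that the output can release from a
replicated input, so the total weight falls at each step.

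The paper contributes the following.
\begin{itemize}
\item A self-contained proof of \cite[Theorem~1]{Shoshi}, with the same hypotheses
and conclusion, from two ordinal-valued functions and three short lemmas. It uses
only the ordinary semantics of the two languages. It never translates or retypes
a reduct of the process.
\item An extension of this proof to the transformation based on refinement types
without subtyping, whose soundness is argued in outline in
\cite[Section~4.2]{Shoshi}. We supply the rule for replicated inputs, which is
left implicit there.
\end{itemize}
Weighing a process by its outputs is an idea of Deng and
Sangiorgi~\cite{Deng}. What we add is a way to read suitable weights off the
translated program.

Sections~\ref{sec:lang} and~\ref{sec:trans} recall the languages, the
transformation and the theorem. Section~\ref{sec:proof} contains the proof, and
Section~\ref{sec:refine} adapts it to refinement types. We compare it with earlier
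arguments in Section~\ref{sec:related} and close in Section~\ref{sec:concl}.

\section{Source and Target Languages}\label{sec:lang}

The definitions in this section and the next are those of~\cite{Shoshi}. A tilde
marks a finite, possibly empty, sequence. Terms are taken up to renaming of bound
variables, which are always chosen fresh.

\subsection{$\pi$-Calculus}

Processes, simple expressions and channel types are given by
\begin{align*}
P ::={}& \nil \mid \Out{x}{\seq v}{\seq w}P \mid \In{x}{\seq y}{\seq z}P
 \mid \RIn{x}{\seq y}{\seq z}P \mid (P_1\PAR P_2) \mid (\nu x{:}\kappa)P\\
 &\mid \If{v}{P_1}{P_2} \mid \Let{\seq y}{P}\\
v ::={}& y \mid i \mid \mathit{op}(\seq v)
\qquad\qquad
\kappa ::= \ch_\rho(\seq\iota;\seq\kappa).
\end{align*}
Here $i$ is an integer, $\mathit{op}$ is a total operation on integers, $\iota$ is
the type of integers, and $\rho$ is a symbol called a \emph{region}. A message
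consists of integers followed by channels. Inputs bind $\seq y$ and $\seq z$,
restriction binds $x$, and $\mathbf{let}$ binds $\seq y$.

We keep integer variables ($y$) apart from channel variables ($x,z,w$). This is
only a naming convention: in a closed typable process, the binder of a variable
determines its kind.

Structural congruence $\equiv$ is the least congruence that makes $\PAR$
commutative and associative with unit $\nil$ and satisfies (omitting types)
\begin{gather*}
(\nu x)\nil\equiv\nil\qquad (\nu x)(\nu z)P\equiv(\nu z)(\nu x)P\\
(\nu x)(P_1\PAR P_2)\equiv P_1\PAR(\nu x)P_2\quad\text{if $x$ is not free in $P_1$.}
\end{gather*}
We write $v\Downarrow i$ if $v$ is closed and has value $i$. The axioms of
reduction are as follows, where $\seq v\Downarrow\ti$ in the first two and all
substitutions must respect lengths:
\begin{align*}
\In{x}{\seq y}{\seq z}P_1\PAR\Out{x}{\seq v}{\seq w}P_2
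 &\to[\ti/\seq y,\seq w/\seq z]P_1\PAR P_2\\
\RIn{x}{\seq y}{\seq z}P_1\PAR\Out{x}{\seq v}{\seq w}P_2
 &\to\RIn{x}{\seq y}{\seq z}P_1\PAR[\ti/\seq y,\seq w/\seq z]P_1\PAR P_2\\
\If{v}{P_1}{P_2}&\to P_1\quad\text{if }v\Downarrow i\ne0\\
\If{v}{P_1}{P_2}&\to P_2\quad\text{if }v\Downarrow 0\\
\Let{\seq y}{P}&\to[\ti/\seq y]P\quad\text{for any }\ti.
\end{align*}
In addition, $P\to P'$ implies $P\PAR Q\to P'\PAR Q$ and
$(\nu x{:}\kappa)P\to(\nu x{:}\kappa)P'$, and $P\equiv Q\to Q'\equiv P'$ implies
$P\to P'$. A process is \emph{terminating} if no infinite reduction sequence starts
from it.

\subsection{Sequential Language}

A program $(\Def,E)$ consists of a finite set $\Def$ of definitions $f(\seq y)=B$
and a main expression $E$. A function name may have several definitions, or none.
Expressions are given by
\begin{align*}
E,B::={}&\Skip\mid f(\seq v)\mid E_1\oplus E_2\mid\Let{\seq y}{E}\\
&\mid\If{v}{E_1}{E_2}\mid\Assume{v}E.
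\end{align*}
For a given $\Def$, the reduction $\sred$ acts at the root of an expression only:
\begin{align*}
f(\seq v)&\sred[\ti/\seq y]B&&\text{if }(f(\seq y)=B)\in\Def\text{ and }\seq v\Downarrow\ti\\
E_1\oplus E_2&\sred E_k&&\text{for }k=1,2\\
\Let{\seq y}{E}&\sred[\ti/\seq y]E&&\text{for any }\ti\\
\If{v}{E_1}{E_2}&\sred E_1&&\text{if }v\Downarrow i\neq0\quad(\text{to $E_2$ if }v\Downarrow0)\\
\Assume{v}E&\sred E&&\text{if }v\Downarrow i\neq0\quad(\text{to $\Skip$ if }v\Downarrow0).
\end{align*}
The program is \emph{terminating} if no infinite $\sred$-sequence starts from $E$.

\section{Basic Transformation}\label{sec:trans}

Figure~\ref{fig:trans} defines the judgment
$\Gamma;\Delta\vdash P\Rightarrow(\Def,E)$, which both types and translates $P$.
The list $\Gamma$ declares integer variables, and $\Delta$ assigns types to channel
variables. A premise $\Gamma\vdash\seq v:\seq\iota$ says that $\seq v$ and
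$\seq\iota$ have the same length and that $\Gamma$ declares the variables of
$\seq v$. Each region $\rho$ has its own function name $f_\rho$, and
\[
\Let{\seq y}{\Def}\ :=\ \{\,f(\seq y')=(\Let{\seq y}{B})\mid(f(\seq y')=B)\in\Def\,\},
\]
with the parameters $\seq y'$ disjoint from $\seq y$. Every rule preserves the
property that $\Gamma$ declares all free variables of $\Def$ and $E$. In
particular, a closed process yields a closed program.

\begin{figure}[t]
\small
\begin{gather*}
\frac{\Def=\{f_\rho(\seq y)=\Skip\mid x{:}\ch_\rho(\seq\iota;\seq\kappa)\in\Delta,\
 \mathrm{len}(\seq y)=\mathrm{len}(\seq\iota)\}}
 {\Gamma;\Delta\vdash\nil\Rightarrow(\Def,\Skip)}\ (\rn{Nil})\\[1ex]
\frac{x{:}\ch_\rho(\seq\iota;\seq\kappa)\in\Delta\qquad
 \Gamma,\seq y{:}\seq\iota;\Delta,\seq z{:}\seq\kappa\vdash P_1\Rightarrow(\Def_1,E_1)}
 {\Gamma;\Delta\vdash\In{x}{\seq y}{\seq z}P_1\Rightarrow
 (\Let{\seq y}{\Def_1},\ \Let{\seq y}{E_1})}\ (\rn{In})\\[1ex]
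\frac{x{:}\ch_\rho(\seq\iota;\seq\kappa)\in\Delta\qquad
 \Gamma,\seq y{:}\seq\iota;\Delta,\seq z{:}\seq\kappa\vdash P_1\Rightarrow(\Def_1,E_1)}
 {\Gamma;\Delta\vdash\RIn{x}{\seq y}{\seq z}P_1\Rightarrow
 (\{f_\rho(\seq y)=E_1\}\cup(\Let{\seq y}{\Def_1}),\ \Skip)}\ (\rn{RIn})\\[1ex]
\frac{x{:}\ch_\rho(\seq\iota;\seq\kappa)\in\Delta\qquad\Gamma\vdash\seq v:\seq\iota\qquad
 \seq w{:}\seq\kappa\in\Delta\qquad\Gamma;\Delta\vdash P_1\Rightarrow(\Def_1,E_1)}
 {\Gamma;\Delta\vdash\Out{x}{\seq v}{\seq w}P_1\Rightarrow
 (\Def_1,\ f_\rho(\seq v)\oplus E_1)}\ (\rn{Out})\\[1ex]
\frac{\Gamma;\Delta\vdash P_k\Rightarrow(\Def_k,E_k)\quad(k=1,2)}
 {\Gamma;\Delta\vdash P_1\PAR P_2\Rightarrow(\Def_1\cup\Def_2,\ E_1\oplus E_2)}\ (\rn{Par})\\[1ex]
\frac{\Gamma;\Delta,x{:}\kappa\vdash P_1\Rightarrow(\Def_1,E_1)}
 {\Gamma;\Delta\vdash(\nu x{:}\kappa)P_1\Rightarrow(\Def_1,E_1)}\ (\rn{Nu})\\[1ex]
\frac{\Gamma\vdash v:\iota\qquad\Gamma;\Delta\vdash P_k\Rightarrow(\Def_k,E_k)\quad(k=1,2)}
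 {\Gamma;\Delta\vdash\If{v}{P_1}{P_2}\Rightarrow
 (\Def_1\cup\Def_2,\ \If{v}{E_1}{E_2})}\ (\rn{If})\\[1ex]
\frac{\Gamma,\seq y{:}\seq\iota;\Delta\vdash P_1\Rightarrow(\Def_1,E_1)}
 {\Gamma;\Delta\vdash\Let{\seq y}{P_1}\Rightarrow
 (\Let{\seq y}{\Def_1},\ \Let{\seq y}{E_1})}\ (\rn{Let})
\end{gather*}
\caption{The basic transformation of Shoshi et al.}
\label{fig:trans}
\end{figure}

\begin{theorem}[soundness; Shoshi et al.~\cite{Shoshi}]\label{thm:sound}
Let $\emptyset;\emptyset\vdash P\Rightarrow(\Def,E)$. If the program $(\Def,E)$ is
terminating, then the process $P$ is terminating.
\end{theorem}

The plan is to define a cost for expressions and a weight for processes.
Lemma~\ref{lem:decrease} shows that reduction lowers the weight, and does not
mention the transformation. Lemma~\ref{lem:bound} bounds the weight by the cost,
and does not mention the reduction of processes.

\section{Proof of the Soundness}\label{sec:proof}

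Throughout, $+$ denotes Hessenberg's \emph{natural sum} of
ordinals~\cite{Hessenberg}: write both arguments in Cantor normal form and add the
coefficients of equal powers of $\omega$ (see \cite[Section~1]{Lipparini}). We use
only these facts: $+$ is commutative, associative and monotone, its unit is $0$,
and $\alpha+1$ is the successor of $\alpha$. We adjoin an element $\infty$ above all
ordinals, with $\alpha+\infty=\infty+\alpha=\infty$ for every $\alpha$, including
$\infty$. Thus ``$\alpha<\infty$'' means that $\alpha$ is an ordinal, possibly an
infinite one.

An \emph{environment} $\eta$ maps every integer variable to an integer and every
channel variable to a channel type. We write $\eta(v)$ for the value of $v$ under
$\eta$, and $\eta[\seq y\mapsto\ti]$ for an updated environment. The tuple $\ti$
ranges over all integer tuples of the length of $\seq y$.

\subsection{Costs of Expressions}

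Fix a set $\Def_0$ of closed definitions; $\sred$ and termination of expressions
refer to this set. For a closed expression $E$, put $\cost(E)=\infty$ if $E$ is not
terminating. On terminating expressions $\sred$ is well founded, so we may define
an ordinal $\cost(E)$ by recursion along it:
\begin{equation}\label{eq:cost}
\cost(E)=
\begin{cases}
\cost(E_1)+\cost(E_2)&\text{if }E=E_1\oplus E_2,\\
\sup\{\cost(E')+1\mid E\sred E'\}&\text{otherwise.}
\end{cases}
\end{equation}
Equation~\eqref{eq:cost} also holds for non-terminating $E$: such an $E$ has a
non-terminating reduct, so both sides are $\infty$.

For any $E$, let $\cost_\eta(E)$ be the cost of $E$ after each free variable $y$ is
replaced by $\eta(y)$. From \eqref{eq:cost} and the reduction rules we read off
\begin{equation}\label{eq:unfold}
\begin{aligned}
\cost_\eta(\Skip)&=0\\
\cost_\eta(f(\seq v))&=\cost(f(\eta(\seq v)))\\
\cost_\eta(E_1\oplus E_2)&=\cost_\eta(E_1)+\cost_\eta(E_2)\\
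\cost_\eta(\If{v}{E_1}{E_2})&=\cost_\eta(E_k)+1\\
\cost_\eta(\Let{\seq y}{E_1})&=\textstyle\sup_{\ti}\,
 \bigl(\cost_{\eta[\seq y\mapsto\ti]}(E_1)+1\bigr),
\end{aligned}
\end{equation}
where $k=1$ if $\eta(v)\ne0$ and $k=2$ otherwise.

Call a set $\Def$ of possibly open definitions \emph{covered under $\eta$} if
\[
\cost_{\eta[\seq y\mapsto\ti]}(B)+1\le\cost(f(\ti))
\quad\text{for all $(f(\seq y)=B)\in\Def$ and all $\ti$.}
\]
This depends only on the integer part of $\eta$ and is inherited by subsets. We
need two further observations.
\begin{description}
\item[(C1)] $\Def_0$ is covered under every $\eta$. Indeed, its definitions are
closed and $f(\ti)\sred[\ti/\seq y]B$, so \eqref{eq:cost} applies.
\item[(C2)] If $\Let{\seq y}{\Def}$ is covered under $\eta$, then $\Def$ is covered
under every $\eta[\seq y\mapsto\ti]$. Indeed, for $(f(\seq y')=B)\in\Def$ and any
$\tj$, the last line of \eqref{eq:unfold} gives
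\[
\cost_{\eta[\seq y\mapsto\ti][\seq y'\mapsto\tj]}(B)
\le\cost_{\eta[\seq y'\mapsto\tj]}(\Let{\seq y}{B}).
\]
\end{description}

\subsection{Weights of Processes}

We define $\wt_\eta(P)$ by recursion on $P$. In the last three clauses,
$\eta(x)=\ch_\rho(\seq\iota;\seq\kappa)$, and $\eta_{\ti}$ abbreviates
$\eta[\seq y\mapsto\ti,\seq z\mapsto\seq\kappa]$. The index $k$ is as in
\eqref{eq:unfold}.
\begin{align*}
\wt_\eta(\nil)&=0\\
\wt_\eta(P_1\PAR P_2)&=\wt_\eta(P_1)+\wt_\eta(P_2)\\
\wt_\eta((\nu x{:}\kappa)P_1)&=\wt_{\eta[x\mapsto\kappa]}(P_1)\\
\wt_\eta(\If{v}{P_1}{P_2})&=\wt_\eta(P_k)+1\\
\wt_\eta(\Let{\seq y}{P_1})&=\textstyle\sup_{\ti}\,
 \bigl(\wt_{\eta[\seq y\mapsto\ti]}(P_1)+1\bigr)\\
\wt_\eta(\Out{x}{\seq v}{\seq w}P_1)&=\cost(f_\rho(\eta(\seq v)))+\wt_\eta(P_1)\\
\wt_\eta(\In{x}{\seq y}{\seq z}P_1)&=\textstyle\sup_{\ti}\,
 \bigl(\wt_{\eta_{\ti}}(P_1)+1\bigr)\\
\wt_\eta(\RIn{x}{\seq y}{\seq z}P_1)&=
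 \begin{cases}
 0&\text{if }\wt_{\eta_{\ti}}(P_1)+1\le\cost(f_\rho(\ti))\text{ for all }\ti,\\
 \infty&\text{otherwise.}
 \end{cases}
\end{align*}
The last three clauses apply when the prefix \emph{fits} $\eta$. For an output this
means $\eta(\seq w)=\seq\kappa$, and for an input it means that $\seq z$ and
$\seq\kappa$ have the same length. If the prefix does not fit, the weight is
$\infty$.

\begin{lemma}[invariance]\label{lem:inv}
\begin{enumerate}
\item $\wt_\eta(P)$ depends only on the values of $\eta$ at the free variables of
$P$, and
$\wt_\eta([\ti/\seq y,\seq w/\seq z]P)
=\wt_{\eta[\seq y\mapsto\ti,\seq z\mapsto\eta(\seq w)]}(P)$.
\item If $P\equiv Q$, then $\wt_\eta(P)=\wt_\eta(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is a structural induction: each clause, and the condition of fitting,
refers to a variable only through its value under $\eta$.

For part 2, each clause refers to a subprocess only through its weights, so having
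equal weights under all environments is a congruence. It contains the laws for
$\PAR$ because $+$ is commutative and associative with unit $0$. Both
$(\nu x)\nil$ and $\nil$ weigh $0$. Restrictions can be exchanged because updates of
distinct variables commute. Scope extrusion follows from part~1. \qed
\end{proof}

\begin{lemma}[decrease]\label{lem:decrease}
If $P\to P'$, then $\wt_\eta(P')+1\le\wt_\eta(P)$ for every $\eta$.
\end{lemma}
\begin{proof}
We use induction on the derivation of $P\to P'$, and may assume
$\wt_\eta(P)<\infty$.

Consider first the two communication axioms, with
$\eta(x)=\ch_\rho(\seq\iota;\seq\kappa)$ and $\seq v\Downarrow\ti$. Neither the input
nor the output weighs $\infty$, so both fit $\eta$. Put
\[
\alpha=\wt_{\eta_{\ti}}(P_1),\qquad\beta=\wt_\eta(P_2),\qquad\gamma=\cost(f_\rho(\ti)).
\]
The output weighs $\gamma+\beta$. Since $\eta(\seq w)=\seq\kappa$,
Lemma~\ref{lem:inv}(1) shows that $[\ti/\seq y,\seq w/\seq z]P_1$ weighs $\alpha$.
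\begin{itemize}
\item A non-replicated input weighs at least $\alpha+1$. Hence
\[\wt_\eta(P')+1=\alpha+\beta+1\le(\alpha+1)+(\gamma+\beta)\le\wt_\eta(P).\]
\item A replicated input that does not weigh $\infty$ weighs $0$ and satisfies
$\alpha+1\le\gamma$. Hence
\[\wt_\eta(P')+1=\alpha+\beta+1\le\gamma+\beta=\wt_\eta(P).\]
\end{itemize}

For a conditional, the claim is its defining clause. For $\mathbf{let}$, by
Lemma~\ref{lem:inv}(1), $\wt_\eta(P')+1$ is one of the terms of the supremum. For a
reduction under $\PAR$, add the weight of the other component to both sides of the
induction hypothesis. For a reduction under $(\nu x{:}\kappa)$, use the hypothesis
at $\eta[x\mapsto\kappa]$. For the rule with $\equiv$, combine it with
Lemma~\ref{lem:inv}(2). \qed
\end{proof}

\subsection{Bounding Weights by Costs}

We say that $\eta$ \emph{agrees with} $\Delta$ if $\eta(x)=\kappa$ for every
$x{:}\kappa\in\Delta$.

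\begin{lemma}[bound]\label{lem:bound}
Let $\Gamma;\Delta\vdash P\Rightarrow(\Def,E)$. If $\eta$ agrees with $\Delta$ and
$\Def$ is covered under $\eta$, then $\wt_\eta(P)\le\cost_\eta(E)$.
\end{lemma}
\begin{proof}
We use induction on the derivation, with the notation of Figure~\ref{fig:trans}.
In \rn{In}, \rn{RIn} and \rn{Out}, the premises ensure that the prefix fits $\eta$.

The clause for $\wt_\eta(P)$ weighs a subprocess $P_k$ under environments $\eta'$ of
the form $\eta$, $\eta[x\mapsto\kappa]$, $\eta[\seq y\mapsto\ti]$ or $\eta_{\ti}$. Each
such $\eta'$ agrees with the channel types of the premise for $P_k$. Moreover
$\Def_k$ is covered under $\eta'$. In \rn{Out}, \rn{Par}, \rn{Nu} and \rn{If}, this is
because $\Def_k\subseteq\Def$ and no integer variable is updated. In \rn{In},
\rn{RIn} and \rn{Let}, it follows from (C2), since
$(\Let{\seq y}{\Def_1})\subseteq\Def$. The induction hypothesis therefore gives
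\begin{equation}\label{eq:ih}
\wt_{\eta'}(P_k)\le\cost_{\eta'}(E_k).
\end{equation}

In every rule except \rn{RIn}, replace each $\wt_{\eta'}(P_k)$ by
$\cost_{\eta'}(E_k)$ in the clause for $\wt_\eta(P)$. By \eqref{eq:ih}, this cannot
lower the value. By \eqref{eq:unfold}, and because costs ignore channel variables,
the result is exactly $\cost_\eta(E)$.

In \rn{RIn}, the covered set $\Def$ contains $f_\rho(\seq y)=E_1$. So for all $\ti$,
\[
\wt_{\eta_{\ti}}(P_1)+1\le\cost_{\eta_{\ti}}(E_1)+1\le\cost(f_\rho(\ti)),
\]
and therefore $\wt_\eta(P)=0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
Take $\Def_0=\Def$ and any $\eta$. By (C1) and Lemma~\ref{lem:bound},
$\wt_\eta(P)\le\cost(E)$, and $\cost(E)$ is an ordinal because $E$ is terminating. By
Lemma~\ref{lem:decrease}, an infinite reduction sequence from $P$ would give an
infinite descending sequence of ordinals. \qed
\end{proof}

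\begin{remark}
If $\cost(E)$ is a natural number, the proof also shows that $P$ makes at most
$\cost(E)$ steps. Natural numbers do not suffice in general. For the process in
Section~\ref{sec:intro} we get $\cost(f(i))=2$ for $i\le0$ and
$\cost(f(i))=2\,\cost(f(i-1))+2$ for $i>0$. The main expression thus costs $\omega$,
and the process indeed has runs of unbounded finite length.
\end{remark}

\section{Extending the Proof to Refinement Types}\label{sec:refine}

This section is not needed for Theorem~\ref{thm:sound}. It treats the refined
transformation of \cite[Section~4]{Shoshi}, which has no subtyping.

\subsection{Refined Transformation}

Channel types now have the form $\ch_\rho(\seq y;\phi;\seq\kappa)$, where $\seq y$ is
bound in $\seq\kappa$ and in the arithmetic formula $\phi$. As an argument of
$\mathbf{Assume}$, a formula is read as a simple expression that is non-zero exactly
when the formula holds. Judgments have the form
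$\Gamma;\Phi;\Delta\vdash P\Rightarrow(\Def,E)$, where $\Phi$ is a list of formulas,
and $\Gamma$ must declare the free variables of $\Phi$ and of the types in $\Delta$.

The rules of Figure~\ref{fig:trans} pass $\Phi$ to their premises, with the following
changes. For a prefix on $x$, let $x{:}\ch_\rho(\seq y;\phi;\seq\kappa)\in\Delta$.
\begin{itemize}
\item \rn{If} adds $v\ne0$ to $\Phi$ for the first branch and $v=0$ for the second.
\item \rn{Out} requires that $\Phi$ entail $[\seq v/\seq y]\phi$ and that
$\seq w{:}[\seq v/\seq y]\seq\kappa\in\Delta$.
\item \rn{In} and \rn{RIn} add $\phi$ to $\Phi$ in the premise. In the conclusion,
$E_1$ is replaced by $\Assume{\phi}E_1$, and each body $B$ in $\Def_1$ is replaced
by $\Assume{\phi}B$.
\end{itemize}
For \rn{RIn}, this is our reading of a footnote in~\cite{Shoshi}, which does not
display the rule. The proof below also works if any of the inserted
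$\mathbf{Assume}$ statements are left out.

\begin{theorem}\label{thm:refine}
Let $\emptyset;\emptyset;\emptyset\vdash P\Rightarrow(\Def,E)$ be derived by the rules
above. If $(\Def,E)$ is terminating, then $P$ is terminating.
\end{theorem}

\subsection{Proof}

Costs and covering are unchanged. Environments now map channel variables to
\emph{meanings} of types. Inductively, a meaning is a pair $(\rho,F)$, where $F$ is a
partial function from tuples of integers to tuples of meanings. The meaning
$\eta(\ch_\rho(\seq y;\phi;\seq\kappa))$ is the pair $(\rho,F)$ with
\[
\dom(F)=\{\ti\mid\phi\text{ holds under }\eta[\seq y\mapsto\ti]\},\qquad
F(\ti)=\eta[\seq y\mapsto\ti](\seq\kappa).
\]
By induction on $\kappa$, the meaning $\eta(\kappa)$ depends only on the free integer
variables of $\kappa$, and
\begin{equation}\label{eq:tysubst}
\eta([\seq v/\seq y]\kappa)=\eta[\seq y\mapsto\eta(\seq v)](\kappa).
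\end{equation}

In the definition of weights, a restriction now updates $x$ to $\eta(\kappa)$. For a
prefix on $x$, let $\eta(x)=(\rho,F)$. An output fits if $\eta(\seq v)\in\dom(F)$ and
$\eta(\seq w)=F(\eta(\seq v))$. In the two input clauses, $\ti$ ranges over $\dom(F)$
and $\eta_{\ti}=\eta[\seq y\mapsto\ti,\seq z\mapsto F(\ti)]$. An input fits if the
lengths in all these updates match. We now recheck the three lemmas.

\paragraph{Lemma~\ref{lem:inv}.}
Substitution now also acts on the type in a restriction, and \eqref{eq:tysubst}
handles this case. Restrictions can still be exchanged because types contain no
channel variables.

\paragraph{Lemma~\ref{lem:decrease}.}
In a communication the output fits, so $\ti\in\dom(F)$ and $\eta(\seq w)=F(\ti)$.
Hence $\ti$ is among the tuples considered in the input clause, and
$[\ti/\seq y,\seq w/\seq z]P_1$ again weighs $\wt_{\eta_{\ti}}(P_1)$. The rest of the
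proof is the same.

\paragraph{Lemma~\ref{lem:bound}.}
Agreement now means that $\eta$ satisfies $\Phi$ and that $\eta(x)=\eta(\kappa)$ for
all $x{:}\kappa\in\Delta$. Updating fresh variables preserves these conditions, so
\rn{Nil}, \rn{Par}, \rn{Nu} and \rn{Let} go as before.

In \rn{If}, we need the induction hypothesis only for the branch selected by
$\eta$, and $\eta$ satisfies the formula added for that branch. In \rn{Out}, the
entailment gives $\eta(\seq v)\in\dom(F)$, and \eqref{eq:tysubst} gives
$\eta(\seq w)=\eta([\seq v/\seq y]\seq\kappa)=F(\eta(\seq v))$. So the output fits.

In \rn{In} and \rn{RIn}, let $\ti\in\dom(F)$. Then $\eta_{\ti}$ satisfies $\phi$ and
$\eta_{\ti}(\seq z)=F(\ti)=\eta_{\ti}(\seq\kappa)$, so $\eta_{\ti}$ agrees with the
premise. By \eqref{eq:cost},
\begin{equation}\label{eq:assume}
\cost_{\eta'}(B)\le\cost_{\eta'}(\Assume{\phi}B)
\quad\text{whenever $\eta'$ satisfies $\phi$.}
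\end{equation}
By (C2), the definitions of $\Def_1$ with $\mathbf{Assume}$ inserted are covered under
$\eta_{\ti}$. Their parameters are not free in $\phi$, so \eqref{eq:assume} shows that
$\Def_1$ itself is covered under $\eta_{\ti}$. The induction hypothesis and
\eqref{eq:assume} now give
\[
\wt_{\eta_{\ti}}(P_1)\le\cost_{\eta_{\ti}}(\Assume{\phi}E_1).
\]
Both cases end as before, with this inequality in place of \eqref{eq:ih}. For
\rn{In}, note that a supremum over $\dom(F)$ is at most the supremum over all tuples.

\medskip
Theorem~\ref{thm:refine} follows from the three lemmas exactly as
Theorem~\ref{thm:sound} did. \qed

\section{Related Work}\label{sec:related}

Both transformations and Theorem~\ref{thm:sound} are due to Shoshi et
al.~\cite{Shoshi}. Their proof translates every reduct of the process and relates
the changing sets of definitions by a preorder. It simulates each step in a
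semantics that keeps both sides of a choice. It then labels the steps with
positions and uses K\"onig's lemma to recover an ordinary infinite run. In our proof
the set of definitions never changes, and the simulation is replaced by an
inequality. The work of K\"onig's lemma is done in the first line of
\eqref{eq:cost}, by the fact that the natural sum of two ordinals is an ordinal.

The closest proof technique is that of Deng and Sangiorgi~\cite{Deng}. Their type
systems give levels to channels, measure a process by its outputs outside
replications, and check that a replicated input releases less than it consumes.
Cristescu and Hirschkoff~\cite{Cristescu} present such a measure as a multiset of
levels under the ordering of Dershowitz and Manna~\cite{DM}.
Lemma~\ref{lem:decrease} follows this pattern. The difference is the origin of the
measure. No levels are given to us, only the termination of a program, and
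\eqref{eq:cost} and Lemma~\ref{lem:bound} turn that hypothesis into weights that
depend on the integers being sent.

Charging the sender for the work of a server, as a function of the message, also
appears in the type system for work complexity of Baillot and
Ghyselen~\cite{Baillot}, where the bounds are finite. The need for ordinals under
countable non-determinism is classical; see Apt and Plotkin~\cite{Apt}. Ordinal
budgets that are split by the natural sum are used as time credits in Transfinite
Iris~\cite{Spies}.

\section{Conclusion}\label{sec:concl}

We have proved the soundness of the basic transformation of Shoshi et al.\ by
reading choice as addition. Termination of the target program provides an ordinal
cost, and that cost bounds a weight which each step of the process lowers. The same
three lemmas handle refinement types once types are interpreted in the environment.
We have not treated the extension with subtyping that their implementation uses.

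\end{document}
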